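# Which Coalitions Must Reciprocate? A Perron-Frobenius Theorem for Reducible Strongly Aperiodic Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly aperiodic stochastic chain with a connected infinite flow graph is known to have a unique absolute probability sequence if every coalition of agents approximately reciprocates the influence it exerts. We determine exactly which families of coalitions can be exempted from this requirement. The answer is a cycle condition on a finite digraph built from nested pairs of exempt coalitions. For example, only the coalitions containing at most half of the agents need to reciprocate. We also solve the same problem for instantaneous reciprocity, and we carry both classifications over to continuous time. The static, instantaneous and approximate problems have three different answers. Finally, for discrete-time strongly aperiodic chains with connected infinite flow graphs, we use the non-reciprocating coalitions to locate uniformly positive entries of absolute probability sequences and to bound the number of extreme sequences.

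## 1 Introduction

Perron-Frobenius theory describes the long-run behavior of a stochastic matrix in terms of its graph, and it remains informative when the matrix is reducible. In that case, some groups of agents influence the rest of the network without being influenced in return. The way in which these groups overlap determines where the principal left eigenvectors are positive and how many of them there are.

Parasnis, Franceschetti and Touri [1] extended the irreducible case to strongly aperiodic sequences of stochastic matrices. They showed that such a chain has a uniformly positive absolute probability sequence [2] exactly when it is *approximately reciprocal*, and that the sequence is then unique exactly when the infinite flow graph is connected. They interpret their condition as the absence of an elite group of agents.

Approximate reciprocity consists of $2^n-2$ requirements, one for each coalition. By [1], all of them are needed for uniform positivity. We ask: **which of them are needed for uniqueness, and hence for consensus?** We obtain the following results for strongly aperiodic chains.

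1. We characterize the families of coalitions that can be exempted from approximate reciprocity while a connected infinite flow graph still guarantees uniqueness (Theorem 1). The same families guarantee infinite flow stability, and they yield a uniform contraction rate per connectivity round (Proposition 2). They include all antichains and all intersecting families.
2. We give the corresponding characterization for instantaneous reciprocity (Theorem 1). It lies strictly between the static one and the approximate one. Neither time-varying criterion can be tested on subfamilies of bounded size (Examples 1 and 2).
3. We prove reducible versions of the positivity and multiplicity assertions of the classical theory (Theorems 2 and 3).
4. We show that both characterizations hold in continuous time for locally integrable weights (Theorem 4).

Section 2 collects the definitions, Section 3 contains the results, and Section 4 applies them to specific families. The longer proofs are in the appendices.

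*Related Works:* Convergence under instantaneous reciprocity, or cut-balance, is due to Hendrickx and Tsitsiklis [3] and to Touri and Nedić [4]. Reciprocity over time windows was studied in [5, 6], before the slack parameter was introduced in [1]. These conditions constrain every coalition, so they correspond to an empty exempt family. Bolouki and Malhamé [7] characterize ergodicity among chains that have a uniformly positive absolute probability sequence. By [1], a single non-reciprocating coalition rules out such a sequence. Other consensus criteria, surveyed in [8], assume repeated connectivity or comparable weights on all persistent links. We assume neither.

The closest result we know that permits an elite is Charron-Bost's [9, Theorem 5]. It combines a fixed coordinator with instantaneous reciprocity elsewhere, for nonzero weights bounded away from zero. Its delay-free case corresponds to one of our exempt families (Section 4.1). We do not treat delays.

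Several of our tools have precedents. Our counterexamples use lengthening one-way bursts, as do the three-agent examples in [5, 10]. Our size-dependent thresholds develop the support-counting arguments of [4, Lemma 5] and [9]. We account for slack with the backlog recursion of queueing theory [11]. The asymptotic disjointness of extreme absolute probability sequences goes back to Blackwell [12].

**Terms and Notation:** Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\bar S=[n]\setminus S$. A *coalition* is a nonempty proper subset of $[n]$. For a vector $z$, let $z[S]=\sum_{i\in S}z_i$. A *chain* is a sequence $\{A(k)\}_{k\ge 0}$ of $n\times n$ row-stochastic matrices. We write $A(l:k)=A(l-1)\cdots A(k)$, with $A(k:k)=I_n$. The influence exerted by $S$ and the influence accepted by $S$ are
$$f_S(k)=\sum_{i\notin S,\,j\in S}a_{ij}(k),\qquad g_S(k)=f_{\bar S}(k).$$
Their sums over an interval $I$ of steps are $f_S(I)$ and $g_S(I)$. The *flow across* $S$ is $f_S+g_S$.

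The *overlap* of two stochastic vectors $\mu,\nu$ is the total mass of their entrywise minimum $\mu\wedge\nu$. For a stochastic matrix $P$,
$$(\mu\wedge\nu)^TP\le(\mu^TP)\wedge(\nu^TP),\tag{1}$$
so multiplication by $P$ cannot decrease the overlap. The ergodicity coefficient $\tau(P)$ is one minus the least overlap of two rows of $P$. It is submultiplicative [13].

## 2 Preliminaries

**Definition 1 (Strong Aperiodicity).** A chain is *strongly aperiodic* if $A(k)\ge\gamma I_n$ for some $\gamma>0$ and all $k$. We always take $\gamma\le1/2$.

**Definition 2 (Absolute Probability Sequence [2]).** This is a sequence of stochastic vectors with $\pi(k)^T=\pi(k+1)^TA(k)$ for all $k$. These sequences form a convex set, whose extreme points we call *extreme* sequences.

If $k_t\to\infty$ and the vectors $z_t$ are stochastic, then a diagonal argument gives a subsequence along which $z_t^TA(k_t:k)$ converges for every $k$. The limit is an absolute probability sequence.

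**Definition 3 (Infinite Flow Graph and Stability [4]).** The *infinite flow graph* $G^\infty$ joins $i\ne j$ when $\sum_k(a_{ij}(k)+a_{ji}(k))=\infty$. A chain is *infinite flow stable* if every solution of $x(k+1)=A(k)x(k)$, from every starting time, converges to a vector that is constant on each component of $G^\infty$.

We next state reciprocity for one coalition at a time.

**Definition 4 (Reciprocating and Elite Coalitions).** A coalition $S$ *reciprocates approximately* if there are $p_0\in(0,1]$ and $\beta\in[0,\infty)$ such that
$$p_0f_S(I)\le g_S(I)+\beta\quad\text{for every finite interval }I.\tag{2}$$
Otherwise, $S$ is an *elite*. The coalition *reciprocates promptly* if there are such constants with
$$\sum_{k\ge0}\big(p_0f_S(k)-g_S(k)\big)^+\le\beta.\tag{3}$$

Thus a chain is approximately reciprocal in the sense of [1] exactly when it has no elite. Condition (3) is instantaneous reciprocity up to a summable error, and it implies (2). Both conditions are one-sided: $S$ may reciprocate while $\bar S$ is an elite.

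Given a family $\mathcal X$ of coalitions, let $\mathcal A(\mathcal X)$ be the class of strongly aperiodic chains in which every coalition outside $\mathcal X$ reciprocates approximately. Let $\mathcal A_0(\mathcal X)$ be the subclass in which they all reciprocate promptly. For a chain in either class, we choose constants common to these coalitions and put
$$\theta=\gamma p_0,\qquad K=e^{\beta/\theta},\qquad \eta=\frac{\theta}{2K}.$$

**Remark 1 (The Static Case).** Call $\mathcal X$ *split-free* if no member is the disjoint union of two members. In a static chain, the elites are the coalitions with $g_S=0<f_S$. If $G^\infty$ is connected and there are two recurrent classes $C$ and $D$, then $C$, $D$ and $C\cup D$ are all elites. Hence, for static chains in $\mathcal A(\mathcal X)$, connectivity implies uniqueness whenever $\mathcal X$ is split-free. The matrix $Q$ in the proof of Proposition 1 shows that this condition is also necessary.

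## 3 Main Results

### 3.1 Discrete Time

In a time-varying network, different elites can act at different times. The following digraph records the orders in which they can do so while preserving a disagreement.

**Definition 5 (Campaign Graph).** A *campaign* of $\mathcal X$ is a pair $(C,D)$ of disjoint nonempty sets with
$$C\in\mathcal X\quad\text{and}\quad C\cup D\in\mathcal X.$$
Its *holdout* is $D$, and its *cut* is the partition $\{D,\bar D\}$. The digraph $\Gamma(\mathcal X)$ has the campaigns as vertices. It has an arc $(C,D)\to(C',D')$ when one of $C',D'$ is contained in $D$ and the other is disjoint from $D$.

Intuitively, $C$ wins over everyone outside $C\cup D$, while $D$ keeps to itself. The next campaign must draw its two parties from opposite sides of the resulting division.

**Definition 6 (Admissibility).** The family $\mathcal X$ is *admissible* if the holdout is constant along every directed cycle of $\Gamma(\mathcal X)$. It is *weakly admissible* if it is split-free and the cut is constant along every directed cycle.

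An admissible family is weakly admissible, because disjoint $C,D$ with $C,D,C\cup D\in\mathcal X$ would give the cycle $(C,D)\to(D,C)\to(C,D)$. In both definitions, "directed cycle" can be replaced by "strongly connected component". Both properties can therefore be checked in time polynomial in $n$ and $|\mathcal X|$.

**Example 1 (Weakly Admissible but Not Admissible).** Let $n=4$, and let $\mathcal X$ consist of the sets of odd size. This family is split-free. Every holdout has two elements, so every arc preserves the cut. However, $(\{1\},\{3,4\})$ and $(\{3\},\{1,2\})$ form a cycle with two different holdouts.

**Example 2 (Split-Free but Not Weakly Admissible).** Take $2L$ agents $c_l,z_l$, where $l\in\mathbb Z_L$ and $L\ge3$. Let $\mathcal X$ consist of the singletons $\{c_l\}$ and the triples $\{c_l,z_l,c_{l+1}\}$. This family is split-free, and its campaigns are
$$R_l=(\{c_l\},\{z_l,c_{l+1}\}),\qquad R'_l=(\{c_{l+1}\},\{z_l,c_l\}).$$
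Apart from loops, the arcs are $R_l\to R_{l+1}$ and $R'_l\to R'_{l-1}$. The cut varies along both cycles, so $\mathcal X$ is not weakly admissible. Deleting any member of $\mathcal X$ breaks both cycles, so every proper subfamily is admissible. Thus both notions have arbitrarily large minimal obstructions, whereas a static obstruction always consists of three sets.

We first show that the cycle conditions are necessary.

**Proposition 1 (Necessary Conditions for Uniqueness).** *If $\mathcal X$ is not admissible, then some chain in $\mathcal A(\mathcal X)$ has a connected infinite flow graph and two distinct absolute probability sequences. If $\mathcal X$ is not weakly admissible, there is such a chain in $\mathcal A_0(\mathcal X)$ with $\beta=0$.*

*Proof.* For a campaign $(C,D)$, let $W=[n]\setminus(C\cup D)$, which is nonempty. Define two matrices $P$ and $Q$. In both, the agents of $C$ average uniformly over $C$, and those of $D$ average uniformly over $D$. The agents of $W$ average uniformly over $\bar D$ in $P$, and over $[n]$ in $Q$. All diagonal entries, and all other positive entries, are at least $1/n$.

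Under $P$, the only coalitions with $g_S=0$ are $C$, $C\cup D$, $D$ and $\bar D$, and the last two have $f_S=0$. Since always $f_S\le n$,
$$n^{-2}f_S\le g_S\quad\text{under }P,\text{ for every coalition }S\notin\mathcal X.\tag{4}$$
Under $Q$, every coalition other than $C$, $C\cup D$ and $D$ has $g_S\ge1/n$.

Suppose that the holdout varies along a cycle of length $L$. Traverse this cycle forever, obtaining campaigns $(C_t,D_t)$ and matrices $P_t,Q_t$ for $t\ge1$. Stage $t$ of the chain consists of one step of $Q_t$, followed by $m_t=\lceil2n\ln(t+3)\rceil$ steps of $P_t$. The $Q$-steps make $G^\infty$ connected.

Fix a coalition $S\notin\mathcal X$. Among any $L$ successive $Q$-steps, one has $D_t\ne S$ and hence $g_S\ge1/n$. If an interval contains $u$ such steps, they contribute at most $un$ to $f_S$ and at least $\lfloor u/L\rfloor/n$ to $g_S$. Together with (4), this gives (2) with $p_0=1/(Ln^2)$ and $\beta=1$.

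Let $x(0)$ be the indicator vector of $D_1$, and put $\varepsilon_t=\sum_{u=1}^te^{-m_u/n}<1/3$. We claim that, after stage $t$, the states on one side of $\{D_t,\bar D_t\}$ lie in $[0,\varepsilon_t]$ and those on the other side lie in $[1-\varepsilon_t,1]$.

At the start of stage $t$, the states of $C_t$ lie in one of the intervals $[0,\varepsilon_{t-1}]$ and $[1-\varepsilon_{t-1},1]$, and those of $D_t$ lie in the other. This is clear for $t=1$. For $t>1$, it follows from the induction hypothesis and the definition of an arc. Both groups stay in their intervals during the stage. Each $P_t$-step multiplies the largest distance from a state in $W_t$ to the interval of $C_t$ by at most $1-1/n\le e^{-1/n}$. This proves the claim.

At the end $k_t$ of stage $t$, one row of $A(k_t:0)$ therefore maps $x(0)$ to at most $1/3$, and another maps it to at least $2/3$. Subsequential limits of the corresponding rows of $A(k_t:k)$ give absolute probability sequences $\mu,\nu$ with $\mu(0)^Tx(0)\le1/3$ and $\nu(0)^Tx(0)\ge2/3$.

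Now suppose that $\mathcal X$ is not weakly admissible. If disjoint $C,D$ satisfy $C,D,C\cup D\in\mathcal X$, use the static chain $Q$. It satisfies the inequality in (4), and the uniform distributions on $C$ and on $D$ are both stationary. Otherwise, take a cycle with two different cuts and repeat the construction without the $Q$-steps. Then (4) holds at every step. Each side of each of the two cuts induces a connected subgraph of $G^\infty$, so $G^\infty$ is connected. ∎

For the converse, we measure time by connectivity. A *round* is a finite interval over which the flow across every coalition is at least $1$. If $G^\infty$ is connected, then every tail of the chain contains infinitely many disjoint rounds.

**Proposition 2 (Uniform Contraction).** *Suppose that either*

*(i) $\mathcal X$ is admissible and the chain belongs to $\mathcal A(\mathcal X)$, or*

*(ii) $\mathcal X$ is weakly admissible and the chain belongs to $\mathcal A_0(\mathcal X)$.*

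*There are $N\in\mathbb N$ and $\delta\in(0,1)$, depending only on $n,\gamma,p_0,\beta$, such that*
$$\tau(A(k_1:k_0))\le(1-\delta)^{\lfloor r/N\rfloor}$$
*whenever $[k_0,k_1)$ contains $r$ disjoint rounds.*

The proof is in Appendix B. It follows two nearly disjoint rows of the product and extracts a walk in $\Gamma(\mathcal X)$ from the sets on which they concentrate. We can now prove the classification.

**Theorem 1 (The Coalitions Needed for the Uniqueness Assertion).** *For a family $\mathcal X$ of coalitions, the following are equivalent.*

*(a) $\mathcal X$ is admissible.*

*(b) Every chain in $\mathcal A(\mathcal X)$ is infinite flow stable.*

*(c) Every chain in $\mathcal A(\mathcal X)$ with a connected infinite flow graph has a unique absolute probability sequence.*

*The same equivalence holds with "weakly admissible" in place of "admissible" and $\mathcal A_0(\mathcal X)$ in place of $\mathcal A(\mathcal X)$.*

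*Proof.* Proposition 1 gives (c)⇒(a). Under (b), connectivity implies that $A(k:k_0)\to\mathbf 1v(k_0)^T$ for some vector $v(k_0)$. Letting $k\to\infty$ in $\pi(k_0)^T=\pi(k)^TA(k:k_0)$ gives $\pi(k_0)=v(k_0)$, which proves (c).

Assume (a), and let $J$ be a component of $G^\infty$. Define a chain $B$ on $J$ by keeping the off-diagonal entries of $A$ within $J$ and moving the remaining weight to the diagonal. For $S\subsetneq J$, this changes $f_S$ and $g_S$ by summable amounts. Hence $B$ belongs to the corresponding class for $\mathcal X_J=\{S\in\mathcal X:S\subsetneq J\}$.

The family $\mathcal X_J$ inherits (a), because $\Gamma(\mathcal X_J)$ is a subgraph of $\Gamma(\mathcal X)$. For the weak version, note also that if $J\neq[n]$, then two subsets of $J$ that define the same cut of $[n]$ are equal.

By Proposition 2, $\tau(B(k:l))\to0$ for each $l$; this is trivial if $|J|=1$. The convex hulls of the rows of $B(k:l)$ decrease with $k$, so $B(k:l)$ converges to a matrix with equal rows.

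Every trajectory of the original chain is bounded. Its restriction to $J$ therefore satisfies $x_J(k+1)=B(k)x_J(k)+d(k)$ with $\sum_k\|d(k)\|<\infty$. Thus
$$x_J(k)=B(k:k_0)x_J(k_0)+\sum_{l=k_0}^{k-1}B(k:l+1)d(l),$$
which tends to a constant vector by dominated convergence. This proves (b). ∎

**Remark 2.** Theorem 1 classifies the guarantees given by a family. The elites of an individual chain can never rule out uniqueness. To see this, let $\mathcal X$ be any nonempty family and visit its members cyclically. On the $t$-th visit, to a member $C$, let $C$ average over itself and $\bar C$ over $[n]$ for $t$ steps, and then apply $\frac1n\mathbf 1\mathbf 1^T$. This chain has a unique absolute probability sequence, and its elites are exactly the members of $\mathcal X$.

The support of a stationary distribution contains a recurrent class. The next result is the time-varying version of this fact. It holds for every $\mathcal X$.

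**Theorem 2 (A Reducible Analog of the Positivity Assertion).** *Consider a chain in $\mathcal A(\mathcal X)$. For an absolute probability sequence $\pi$, let $H_\pi(k)=\{i:\pi_i(k)\ge\eta^n\}$.*

*(a) For every $\pi$ and $k$, the set $H_\pi(k)$ contains a member of $\mathcal X$ or a component of $G^\infty$.*

*(b) There is a $\pi$ such that, for every $k$, the set $H_\pi(k)$ contains a member of $\mathcal X$ or equals $[n]$.*

*Proof.* The set $H=H_\pi(k)$ is nonempty, because $\eta^n\le1/n$. If $d=n-|H|\ge1$, then
$$\pi(k)[\bar H]<d\,\eta^d\eta^{|H|}\le\eta^{|H|}/K.$$
The two assertions now follow from the two parts of Lemma 2 in Appendix A, with $c=1$. ∎

For $\mathcal X=\emptyset$, part (b) gives the sufficiency half of [1, Theorem 1] with a lower bound that is singly exponential in $n$. By comparison, the induction in [1, Proposition 2] raises its bound to a power larger than $n^2$ at the $n$-th step. Exponential decay in $n$ is unavoidable, as a static biased random walk on a path shows.

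**Theorem 3 (A Bound on the Multiplicity).** *Suppose that a strongly aperiodic chain with a connected infinite flow graph has $r\ge2$ distinct extreme absolute probability sequences. Then some elite contains $r$ pairwise disjoint elites.*

*Proof.* Let $\mathcal X$ be the family of elites. We first show that the overlap of two distinct extreme sequences $\mu,\nu$ tends to zero. By (1), the vectors $(\mu(l)\wedge\nu(l))^TA(l:k)$ decrease, as $l\to\infty$, to vectors $w(k)^T$. These satisfy $w(k)^T=w(k+1)^TA(k)$ and $w\le\mu\wedge\nu$. Their common mass $\omega$ is the limiting overlap. If $\omega>0$, extremality gives $\mu=w/\omega=\nu$, a contradiction.

Let $\pi^1,\dots,\pi^r$ be the given sequences. From some time $k_0$ on, the nonempty sets $H_{\pi^a}(k)$ are pairwise disjoint. None of them equals $[n]$, so each contains an elite by Theorem 2(a).

Suppose that the conclusion fails. Put $\pi=\frac1r\sum_a\pi^a$ and $c=\eta^n/r$. For $k\ge k_0$, no elite $T$ contains all the sets $H_{\pi^a}(k)$, so $\pi(k)[\bar T]\ge c$. Lemma 2(a), with $S=[n]\setminus\{i\}$, then gives $\pi_i(k)\ge c\eta^{n-1}/K$ for all $i$ and all $k\ge k_0$. Since $\pi(k)\ge\gamma\pi(k+1)$, the whole sequence $\pi$ is uniformly positive. By [1, Proposition 1], a chain with a uniformly positive absolute probability sequence is approximately reciprocal. It therefore has no elites, which is a contradiction. ∎

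### 3.2 Some Interpretations of the Main Results

1. *Markov Chains:* Elites take the place of the closed sets of a reducible matrix. When $G^\infty$ is connected, every extreme sequence occupies an elite or the whole state space at each time, although the occupied set may move. The campaign graph describes how two such sequences can move without meeting.

2. *Opinion Dynamics:* Slack has a cost that cannot be seen when all coalitions reciprocate. Consider four agents with self-weights bounded away from zero and a connected infinite flow graph. By Example 1, they reach consensus if every two-agent coalition reciprocates promptly. They can remain polarized forever if these coalitions reciprocate only approximately.

### 3.3 Continuous Time

Consider $\dot x=A(t)x$, where $-A(t)$ is a Laplacian with locally integrable weights, and let $\Phi$ be the state-transition matrix. An absolute probability sequence now satisfies $\pi(s)^T=\pi(t)^T\Phi(t,s)$ for $s\le t$. We define $G^\infty$, $\mathcal A(\mathcal X)$ and $\mathcal A_0(\mathcal X)$ with integrals in place of sums. Condition (2) is required on all bounded real intervals, and strong aperiodicity is dropped.

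**Theorem 4 (Continuous-time Analog of Theorem 1).** *With these definitions, both equivalences of Theorem 1 hold in continuous time.*

*Proof.* We use a sampling comparison of the kind in [5, Proposition 7]. Choose $0=t_0<t_1<\cdots$ with
$$\int_{t_k}^{t_{k+1}}\Big(1+\sum_{i\ne j}a_{ij}(t)\Big)dt=1.$$
Then $t_k\to\infty$. The matrix $B(k)=\Phi(t_{k+1},t_k)$ is the transition matrix of a jump process with rates $a_{ij}$, run backward through this interval.

Paths with no jump give $b_{ii}(k)\ge e^{-1}$, and paths with one jump give $b_{ij}(k)\ge e^{-1}\int_{t_k}^{t_{k+1}} a_{ij}$. The probability of leaving a set $S$ is at most the expected number of exits, which is at most $\int_{t_k}^{t_{k+1}} g_S$. Therefore
$$e^{-1}\int_{t_k}^{t_{k+1}}g_S\ \le\ \sum_{i\in S,\,j\notin S}b_{ij}(k)\ \le\ n\int_{t_k}^{t_{k+1}}g_S.$$
Applying this to $S$ and $\bar S$ shows that $B$ belongs to the corresponding discrete-time class, and that its infinite flow graph has the same components.

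Under (a), the samples $x(t_k)$ thus converge to a vector that is constant on components. The upper bound also holds for $\Phi(t,t_k)$ with $t\in[t_k,t_{k+1}]$. Hence the entries of these matrices between different components tend to zero, and $x(t)$ has the same limit. This proves (b), and (c) follows as before.

For (c)⇒(a), replace each step $P$ or $Q$ in Proposition 1 by a unit interval with generator $P-I_n$ or $Q-I_n$. Inequality (4) is unchanged. In the approximate case, fractional end steps add at most $2n$ to the slack. The distance considered in that proof still shrinks by a factor $e^{-1/n}$ or better in each $P$-step, so the argument applies unchanged. ∎

## 4 Applications

### 4.1 Quorums, Antichains and Coordinators

**Corollary 1.** *If no elite of a strongly aperiodic chain contains two disjoint elites, then the chain is infinite flow stable.*

*Proof.* Let $\mathcal X$ be the family of elites, and let $(C,D)\to(C',D')$ be an arc. If $C'\subseteq D$, then $C\cup D$ contains the disjoint elites $C$ and $C'$. Hence $D'\subseteq D$ on every arc, and the holdout is constant on cycles. ∎

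In particular, one may exempt any family of pairwise intersecting coalitions, that is, any quorum system. One may also exempt any family in which no member contains another.

For example, exempt all coalitions containing a fixed agent $j$. If $G^\infty$ is connected, then consensus follows, and $\pi_j(k)\ge\eta^n$ for all $k$. This contains the delay-free case of [9, Theorem 5]. In that setting, at each step, every agent in the component of $j$ has a directed path to $j$, and all other components are strongly connected. Hence $f_S>0$ implies $g_S>0$ whenever $j\notin S$, and the lower bound on nonzero weights gives (3). Our version also allows slack and vanishing off-diagonal weights.

### 4.2 Exemption by Size

**Corollary 2.** *Let $\mathcal X$ consist of all coalitions whose sizes lie in a set $X\subseteq[n-1]$ with minimum $m$ and maximum $M$. If $M<2m$, then $\mathcal X$ is admissible. The converse holds whenever $n\ge2(M-m)$.*

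*Proof.* If $M<2m$, the proof of Corollary 1 applies. Suppose that $M\ge2m$ and $n\ge2(M-m)$. Choose disjoint sets $D,D'$ of size $M-m$, and subsets $C\subseteq D'$ and $C'\subseteq D$ of size $m$. Then $(C,D)$ and $(C',D')$ form a cycle with different holdouts. ∎

Thus a strongly aperiodic chain is infinite flow stable as soon as **the coalitions of at most $n/2$ agents reciprocate approximately**. For comparison, the static criterion of Remark 1 asks only that $X$ be sum-free.

**Corollary 3.** *Let $1\le m\le n$. Consider a strongly aperiodic chain with a connected infinite flow graph in which all coalitions of fewer than $m$ agents reciprocate approximately. Then every absolute probability sequence has, at each time, at least $m$ entries that are at least $\eta^n$. The number of extreme sequences is at most $\max\{1,\lfloor(n-1)/m\rfloor\}$, and this bound is attained.*

*Proof.* Every elite has between $m$ and $n-1$ members, so the bounds follow from Theorems 2 and 3. If $r=\lfloor(n-1)/m\rfloor\ge2$, let $r$ disjoint groups of size $m$ average internally, and let the remaining agents average over $[n]$. The elites of this static chain are the unions of groups, and its extreme sequences are the uniform distributions on the groups. If $r\le1$, use $\frac1n\mathbf 1\mathbf 1^T$. ∎

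## 5 Conclusion

For strongly aperiodic chains, we identified the families of coalitions that can be exempted from reciprocity while infinite flow still forces a unique absolute probability sequence. The answer depends on whether reciprocity is prompt or approximate, and in both cases it differs from the static answer.

Two questions remain. We have not optimized the constants in Proposition 2. Also, the multiplicity bound of Theorem 3 is sharp for the families of Corollary 3, but we have not determined the largest possible number of extreme sequences for an arbitrary family.

## Appendices

## A Auxiliary Lemmas

Fix a chain in $\mathcal A(\mathcal X)$. For $S\subseteq[n]$ with $S\notin\mathcal X$, define
$$q_S(k)=\sup_{l\ge k}\ \exp\Big(\frac{p_0f_S([k,l))-g_S([k,l))}{\theta}\Big).$$
Then
$$1\le q_S(k)\le K,\qquad q_S(k)\ge q_S(k+1)\,e^{f_S(k)/\gamma-g_S(k)/\theta}.\tag{5}$$
For $S\in\mathcal X$, put $q_S(k)=1$. Let $F=2+3\beta/p_0$.

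**Lemma 1.** *Let non-negative vectors satisfy $z(k)^T=z(k+1)^TA(k)$. Fix $S\subseteq[n]$ and $h>0$, and put $m(k)=z(k)[\bar S]$.*

*(a) Always $m(k+1)\le m(k)/\gamma$.*

*(b) Suppose that $S\notin\mathcal X$, that $m(k)\le\theta h$, and that $z_i(k+1)\ge h$ for all $i\in S$. Then $q_S(k+1)m(k+1)\le q_S(k)m(k)$.*

*(c) Let $I=[a,b)$. Suppose that $m(k)\le\theta h$ for $a\le k\le b$, and that $z_i(k+1)\ge h$ for all $i\in S$ and $k\in I$. Then $g_S(I)\le\theta(1+f_S(I))$. If also $S\notin\mathcal X$, then the flow across $S$ over $I$ is at most $F$.*

*Proof.* Part (a) follows from $A(k)\ge\gamma I_n$. Each row indexed by $\bar S$ puts weight at least $\max\{\gamma,1-f_S(k)\}$ on $\bar S$. Hence, if $z_i(k+1)\ge h$ on $S$, then
$$m(k)\ge\max\{\gamma,1-f_S(k)\}\,m(k+1)+hg_S(k).\tag{6}$$
This inequality also holds with $h=0$.

We have $\max\{\gamma,1-u\}\ge e^{-u/\gamma}$ for $u\ge0$. For $u\le1-\gamma$, this follows from $\ln(1-u)\ge-u/(1-u)$, and for larger $u$ it follows by monotonicity. In part (b), $h\ge m(k)/\theta$, so (6) gives
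$$e^{-f_S(k)/\gamma}m(k+1)\le m(k)\big(1-g_S(k)/\theta\big)\le m(k)e^{-g_S(k)/\theta}.$$
Now apply (5).

In part (c), (6) gives $hg_S(k)\le m(k)-m(k+1)+\theta hf_S(k)$. Summing over $I$ proves the first assertion. If $S\notin\mathcal X$, combine it with (2) and $\theta\le p_0/2$ to obtain $f_S(I)\le1+2\beta/p_0$ and $g_S(I)\le p_0+\beta$. ∎

**Lemma 2.** *(a) Let $\pi$ be an absolute probability sequence, let $c\in(0,1]$, and let $S$ be a coalition with $\pi(k_0)[\bar S]<c\eta^{|S|}/K$. Then $S$ contains either a component of $G^\infty$, or a set $T\in\mathcal X$ with $\pi(k)[\bar T]<c$ for some $k\ge k_0$.*

*(b) Some absolute probability sequence satisfies $\pi(k)[\bar S]\ge\eta^{|S|}/K$ for all $k$ and all coalitions $S$ that contain no member of $\mathcal X$.*

*Proof.* Call $T$ *concentrated* at time $k$ if $q_T(k)\pi(k)[\bar T]<c\eta^{|T|}$. The empty set is never concentrated.

Suppose that $T\notin\mathcal X$ is concentrated at time $k$, and put $h=c\eta^{|T|}/\theta$. If $\pi_i(k+1)<h$ for some $i\in T$, then Lemma 1(a) gives
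$$\pi(k+1)[\bar T\cup\{i\}]<2h=c\eta^{|T|-1}/K.$$
So $T\setminus\{i\}$ is concentrated at time $k+1$. If there is no such $i$, then $T$ remains concentrated by Lemma 1(b).

For (a), start this procedure from $S$ at time $k_0$. If it reaches a member of $\mathcal X$, the second alternative holds. Otherwise, it eventually stops deleting elements, at a nonempty set $T$. Lemma 1(c) shows that the total flow across $T$ is finite. Thus $T$ is a union of components of $G^\infty$.

For (b), apply the procedure with $c=1$ to $z(k)^T=\frac1n\mathbf 1^TA(k_1:k)$, for $k\le k_1$. No coalition is concentrated at time $k_1$, because
$$\frac{n-t}{n}\ge\frac1{t+1}\ge\eta^t\qquad(1\le t<n).$$
Hence a coalition $S$ containing no member of $\mathcal X$ is not concentrated at any earlier time. This gives $z(k)[\bar S]\ge\eta^{|S|}/K$. Now let $k_1\to\infty$ along a subsequence. ∎

## B Proof of Proposition 2

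In both cases, $\mathcal X$ is split-free. Put
$$\Lambda=\frac{4K}{\gamma},\qquad h=\frac{\Lambda^n}{\theta},\qquad\rho=\frac1{3hK},\qquad\delta=\rho^n,\qquad F'=\frac{2+2\beta}{\delta}.$$
Note that $F'\ge\max\{F,n\}$. By submultiplicativity, it suffices to bound the number of disjoint rounds in any window $[k_0,k_1)$ with $\tau(A(k_1:k_0))>1-\delta$.

Choose two rows of $A(k_1:k_0)$ with overlap less than $\delta$. Let $\mu(k)^T$ and $\nu(k)^T$ be the rows of $A(k_1:k)$ with the same indices. Both satisfy the recursion in Lemma 1. By (1), their overlap is at most $\delta$ for all $k\in[k_0,k_1]$.

**Step 1: Tight pairs.** For an ordered pair $(U,V)$ of disjoint nonempty sets, put
$$E=U\cup V,\qquad s=n+1-|E|,\qquad\tilde\mu=\rho^{-|U|}\mu,\qquad\tilde\nu=\rho^{-|V|}\nu.$$
The *leaks* of the two sides are $\tilde\mu[\bar U]$ and $\tilde\nu[\bar V]$. The pair is *tight* at a given time if the following hold at that time.

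- **(T1)** $\tilde\mu[\bar U]+\tilde\nu[\bar V]\le2\Lambda^s$.
- **(T2)** $q_U\,\tilde\mu[\bar U]\le1$ if $U\notin\mathcal X$, and $q_V\,\tilde\nu[\bar V]\le1$ if $V\notin\mathcal X$.
- **(T3)** $q_E\,(\tilde\mu+\tilde\nu)[\bar E]\le\Lambda^s$ if $E\notin\mathcal X$.

Since $1\le s\le n-1$, we have $2\Lambda^s\le\theta h$. Thus (T1) supplies the hypothesis $m\le\theta h$ of Lemma 1 for each of $(\tilde\mu,U)$, $(\tilde\nu,V)$ and $(\tilde\mu+\tilde\nu,E)$.

At time $k_0$, take $U=\{i:\mu_i>\nu_i\}$ and $V=\bar U$. Then $\mu[V]+\nu[U]\le\delta$. So both sets are nonempty, both leaks are at most $\rho<1/K$, and the pair is tight.

**Step 2: Propagation.** Given a tight pair $(U,V)$ at time $k<k_1$, we construct one at time $k+1$. Call $i\in U$ *light* if $\tilde\mu_i(k+1)<h$, and call $i\in V$ *light* if $\tilde\nu_i(k+1)<h$. A side with no light member retains its part of (T2), by Lemma 1(b). There are three kinds of step.

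*Trim.* Suppose that there is a light member. Delete one light member from each side that has one. Before the deletion, the two leaks at time $k+1$ sum to at most $2\Lambda^s/\gamma\le h$, by Lemma 1(a). After renormalization, a side that loses a member has leak at most $2h\rho<1/K$. It therefore satisfies (T2). It is also nonempty, since an empty side would have leak $1$. The new leaks sum to at most
$$2+2\Lambda^s/\gamma\le4\Lambda^s/\gamma=\Lambda^{s+1}/K.$$
Since $s$ increases by at least one, (T1) and (T3) hold.

In the other two kinds of step, there is no light member. Then (T2) and (T3) persist by Lemma 1(b). For $i\in V$, we have $\nu_i(k+1)\ge h\rho^{|V|}>\delta$, so $\min\{\mu_i,\nu_i\}=\mu_i$ at time $k+1$. The symmetric statement holds on $U$. Consequently, at time $k+1$,
$$\mu[V]+\nu[U]\le\delta,\qquad\tilde\mu[V]+\tilde\nu[U]\le\rho.\tag{7}$$

*Pause.* If $E\notin\mathcal X$, or if neither $U$ nor $V$ belongs to $\mathcal X$, keep the pair. In the first case, (T1) follows from (T3), (7) and the identity
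$$\tilde\mu[\bar U]+\tilde\nu[\bar V]=(\tilde\mu+\tilde\nu)[\bar E]+\tilde\mu[V]+\tilde\nu[U].$$
In the second case, it follows from (T2).

*Reset.* Otherwise, $E\in\mathcal X$, and exactly one of $U,V$ belongs to $\mathcal X$, because $\mathcal X$ is split-free. Suppose that it is $U$. Record the campaign $(U,V)$, and replace the pair by $(\bar V,V)$. By (7), the new first leak is at most $\rho$. The second side satisfies (T2), and its leak is at most $1$ because $V\notin\mathcal X$. Thus (T1) and (T2) hold, and (T3) is trivial. If instead $V\in\mathcal X$, record $(V,U)$ and pass to $(U,\bar U)$.

After a reset, the two sides form the cut of the recorded campaign. Until the next reset, they can only shrink. Hence **the recorded campaigns form a walk in $\Gamma(\mathcal X)$**. No recorded holdout belongs to $\mathcal X$.

**Step 3: Intervals of pauses.** Over an interval $I$ consisting of pauses, the pair is constant and has no light members. We claim that the flow across some coalition over $I$ is at most $F$.

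If $U$ or $V$ lies outside $\mathcal X$, apply Lemma 1(c) to that side. Otherwise $E\notin\mathcal X$. If $E\ne[n]$, apply Lemma 1(c) to $(\tilde\mu+\tilde\nu,E)$. If $E=[n]$, then $V=\bar U$, and the first assertion of Lemma 1(c), applied to both sides, gives
$$g_U(I)\le\tfrac12\big(1+f_U(I)\big),\qquad f_U(I)\le\tfrac12\big(1+g_U(I)\big).$$
The flow across $U$ is then at most $2\le F$.

**Step 4: Runs of resets.** Divide the resets into maximal *runs* whose campaigns lie in one strongly connected component of $\Gamma(\mathcal X)$. A walk cannot return to a component that it has left, so there are at most $3^n$ runs. The campaigns of a run share a cut. The *span* of the run consists of the steps after its first reset, up to and including its last. We claim that the flow across the shared cut over the span is at most $F'$.

Let $a<b$ be successive resets of the run, and let $(U,V)$ be the pair at time $a+1$. Then $\{U,V\}$ is the shared cut. The holdout recorded at step $b$ equals $U$ or $V$. It is also a nonempty subset of the side from which it descends, so it equals that side. That side is therefore outside $\mathcal X$, is unchanged, and has no light member during the steps $a+1,\dots,b$. Moreover, the pair at time $b+1$ is again $(U,V)$.

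In case (i), the holdout is the same throughout the run. Lemma 1(c) then bounds the flow over the whole span by $F$.

In case (ii), the unchanged side may alternate. Define
$$w(k)=\mu(k)[V]+\nu(k)[U]\in[0,2],\qquad\phi(k)=f_V(k)+g_V(k),$$
$$\xi(k)=\sum_{S\in\{U,V\}\setminus\mathcal X}\big(p_0f_S(k)-g_S(k)\big)^+.$$
By (3), $\sum_k\xi(k)\le2\beta$. Consider a step $k$ of the span. By symmetry, suppose that $V$ is the unchanged side. At time $k+1$, we have:

- $\nu_i\ge h\rho^{|V|}$ for $i\in V$, because $V$ has no light member;
- $\nu[U]\le\rho^{|V|}$, by (T2);
- $\mu[V]\le\delta\le\rho^{|V|}$, by the first item and the overlap bound.

Apply (6) to $(\nu,V)$ with lower bound $h\rho^{|V|}$, and to $(\mu,U)$ with lower bound $0$. Adding the results gives
$$w(k)-w(k+1)\ge\rho^{|V|}\big(hg_V(k)-\phi(k)\big).$$
Since $V\notin\mathcal X$ and $p_0\le1$, we have $2g_V(k)\ge p_0\phi(k)-\xi(k)$. Also, $hp_0\ge4$ and $h\rho\le1$. Therefore
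$$w(k)-w(k+1)\ge\delta\phi(k)-\xi(k).$$
Summing over the span bounds the flow by $(2+2\beta)/\delta=F'$.

**Step 5: Counting rounds.** Remove the first reset and the span of each run. What remains consists of at most $3^n+1$ intervals without resets, and each of these contains at most $n-2$ trims. Hence $[k_0,k_1)$ is partitioned into at most $2n(3^n+1)$ intervals, each of which is a span, an interval of pauses, or a single step.

Over each of these intervals, the flow across some coalition is at most $F'$. This follows from Steps 3 and 4, and from the bound $n\le F'$ for a single step. Among any collection of disjoint rounds, at most $F'$ lie inside such an interval, and at most one more begins in it. The window thus contains at most $2n(3^n+1)(F'+1)$ disjoint rounds. Any larger integer can serve as $N$. ∎
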